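# Converse of the performance guarantee on the Nishimori condition: Gauge symmetry and its exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boltzmann mixture of probability models regularizes maximum likelihood estimation. When a gauge symmetry relates the models, the best inverse temperature equals the sample size, whichever model generates the data. We ask whether this guarantee can hold without the symmetry. For two equally weighted models, we prove that it cannot. For two unequally weighted models, the guarantee fails whenever their Rényi divergences of order 3/2 are finite. Nevertheless, for every unequal choice of weights, we construct an asymmetric pair for which the guarantee holds exactly at every sample size. These pairs, given by the Lambert function, show that the order 3/2 is sharp. The necessary conditions extend to ground truths outside the set of models, and to finite sets in which the best model has a unique nearest rival.

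## I. Introduction

Averaging over probability models is a standard way to avoid overfitting. Let $\mathcal M=\{P_1,\dots,P_K\}$ consist of distinct, almost everywhere positive densities on $\mathbb R^d$, with prior weights $a_j>0$. Given independent data $\xi_1,\dots,\xi_N$ from a ground truth $P_{\rm GT}$, the mixture at inverse temperature $\beta$ is

$$\hat P^\xi_\beta=\sum_j w_jP_j,\qquad w_j=\frac{a_j\prod_nP_j(\xi_n)^{\beta/N}}{\sum_k a_k\prod_nP_k(\xi_n)^{\beta/N}}.\tag{1}$$

Its risk is $R_N(\beta):=\langle D[P_{\rm GT},\hat P^\xi_\beta]\rangle$, where $D$ is the Kullback–Leibler (KL) divergence and $\langle\cdot\rangle$ is the average over the data. Ichiki [1] studied this mixture with equal weights, regarding the KL divergence as a spin glass Hamiltonian. He identified $\beta=N$ with the Nishimori condition [2], and argued from gauge invariance that the performance inequality

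$$R_N(\beta)\ge R_N(N)\qquad\text{for all }\beta\text{ and }N\tag{2}$$

holds for any set of models and any ground truth.

The inequality is always true after the ground truth is averaged over $\mathcal M$ with weights $a_j$, as Aitchison showed [3]. Iba explained that a transitive gauge symmetry removes such an average [4]. However, a transformation that moves the ground truth generally moves $\mathcal M$ too, whereas the argument of Ref. [1] needs $\mathcal M$ to stay fixed. We will see that Eq. (2) can fail for two normal distributions.

This raises the converse question: does the guarantee (2) force a gauge symmetry? Zhang et al. gave a criterion for stationarity of the predictive loss at $\beta=N$ for a fixed data set [5], but did not determine the models that satisfy it. Asymptotic studies show that the temperature has little effect on prediction once the posterior concentrates [6, 7]. They do not decide an exact inequality, especially for finite $\mathcal M$, where the differences in question are exponentially small. To our knowledge, the converse has not been studied.

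The paper is organized as follows. Section II reduces the problem to an identity for a random walk. Section III shows that this identity forces gauge symmetry for equal weights, and an infinite Rényi divergence for unequal weights. Section IV constructs asymmetric pairs that satisfy Eq. (2) and attain the limit found in Section III. Section V gives examples, Section VI relates the results to moment problems, and Section VII concludes.

## II. Internal energy and optimal temperature

In this section, we will express the slope of the risk at $\beta=N$ through the internal energy. Define

$$L_j:=\ln\frac{P_j}{P_1},\quad S_j:=\sum_{n=1}^NL_j(\xi_n),\quad Z_j(s):=\int dx\,P_{\rm GT}\,e^{sL_j},\quad \theta_j:=\min_{0\le s\le1}Z_j(s).$$

We assume that $P_1$ is the best model, in the sense that

$$D[P_{\rm GT},P_1]<D[P_{\rm GT},P_j]\le\infty,\qquad Z_j(1)<\infty\qquad(j\ge2).\tag{3}$$

Then $\langle L_j\rangle<0$, so $\theta_j<1$ for $j\ge2$. We also assume that $P_2$ is its unique nearest rival:

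$$\theta_2>\theta_j\qquad(j\ge3).\tag{4}$$

If $P_{\rm GT}=P_1$, Eq. (3) is automatic and $-\ln\theta_j$ is the Chernoff information. If $K=2$, Eq. (4) is empty. Thus neither condition restricts a pair of models that contains the ground truth.

We write $L,S,Z$ for $L_2,S_2,Z_2$, and $\mu$ for the law of $L$ under $P_{\rm GT}$. We also put

$$c:=\ln(a_2/a_1),\qquad \lambda(y):=\ln(1+e^y),\qquad \sigma(y):=\lambda'(y)=\frac{e^y}{1+e^y}.$$

By *gauge symmetry* we mean Nishimori's relation

$$\mu(-dy)=e^y\mu(dy),\qquad\text{or equivalently}\qquad Z(s)=Z(1-s).\tag{5}$$

For $P_{\rm GT}=P_1$, it says that the flip $L\to-L$ of the sufficient statistic exchanges $P_1$ and $P_2$. Any transformation of $x$ that exchanges the two models implies it.

For $K=2$ and $c=0$, Eq. (5) implies Eq. (2) by the standard argument [3, 4]. Indeed, $P':=e^LP_{\rm GT}$ is then a density, and $R_N-D[P_{\rm GT},P_1]$ is the risk of the mixture built from $\{P_{\rm GT},P'\}$. By Eq. (5), this risk is the same under either member of that pair. It therefore equals the prior average, which is least at $\beta=N$.

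We now turn to necessity. With $t=\beta/N$, Eq. (1) gives

$$R_N(\beta)=D[P_{\rm GT},P_1]+\Big\langle\ln\sum_ja_je^{tS_j}\Big\rangle-\Big\langle\ln\sum_ja_je^{tS_j+L_j(\xi_{N+1})}\Big\rangle,$$

where $\xi_{N+1}$ is one more observation. Both logarithms are convex in $t$, bounded below by $\ln a_1$, and integrable by Eq. (3). We may thus differentiate under the averages. Let $u_N:=\sum_j\langle w_jS_j\rangle$, evaluated at $\beta=N$. Since the $N+1$ observations are exchangeable, we obtain

$$R_N'(N)=\frac{u_N}{N}-\frac{u_{N+1}}{N+1}.\tag{6}$$

The individual terms are integrable because $w_j\le Ce^{S_j/2}$. Here $-u_N/N$ is the internal energy of Ref. [1], measured from the energy of $P_1$. Equation (6) is a data-averaged form of the criterion in Ref. [5].

For $0<s<1$, we have $|y|\min(1,e^y)\le C_se^{sy}$. Hence $|\langle w_jS_j\rangle|\le CZ_j(s)^N$, and $u_N\to0$. By Eq. (6), $R_N'(N)=0$ for all large $N$ if and only if $u_N=0$ for all large $N$.

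The models $P_3,\dots,P_K$ can now be removed. Since $w_2=\sigma(S+c)(1-\sum_{j\ge3}w_j)$,

$$u_N=\langle S\sigma(S+c)\rangle+\sum_{j\ge3}\big[\langle w_jS_j\rangle-\langle w_jS\sigma(S+c)\rangle\big].$$

Choose $s_j\in(0,1)$ with $Z_j(s_j)<\theta_2$. The first term in the bracket is $O(Z_j(s_j)^N)$. By Hölder's inequality, the modulus of the second is at most

$$C\langle e^{\epsilon S+(1-\epsilon)s_jS_j}\rangle\le C\big[Z(1)^\epsilon Z_j(s_j)^{1-\epsilon}\big]^N.$$

Taking $\epsilon>0$ small, we find that stationarity for all large $N$ implies

$$U_N:=\theta_2^{-N}\langle S\sigma(S+c)\rangle=O(e^{-\epsilon'N})\qquad\text{for some }\epsilon'>0.\tag{7}$$

## III. Necessity of gauge symmetry

For $c>0$, let $\alpha(c)$ be the unique root in $(1,3/2)$ of

$$e^{c(\alpha-1)}\sin\pi(\alpha-1)=e^{-c}\max_{0<s<1}e^{-cs}\sin\pi s.\tag{8}$$

Note that $\alpha(c)\to3/2$ as $c\to0$. We call $\mu$ *arithmetic* if it is supported on the integer multiples of one number. In this section, we will prove the following statement.

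*Assume Eqs. (3) and (4), and suppose that $R_N'(N)=0$ for all sufficiently large $N$.*

*(i) If $c=0$, the gauge symmetry (5) holds.*

*(ii) If $c>0$, then $Z(-1/2)=\infty$. If in addition $\mu$ is not arithmetic, then $Z(1-\alpha)=\infty$ for every $\alpha>\alpha(c)$.*

*(iii) If $c<0$, then (ii) holds with $Z(s)$ replaced by $Z(1-s)$ and $c$ by $-c$.*

For $P_{\rm GT}=P_1$, we have $Z(1-\alpha)=\int P_1^\alpha P_2^{1-\alpha}$. Thus (ii) and (iii) say that a Rényi divergence of the lighter model from the heavier one is infinite. The proof uses only Eq. (7).

### A. Fourier representation

Let $s_0\in(0,1]$ minimize the strictly convex function $Z$ on $[0,1]$. Suppose that $s_0=1$. Then $U_N$ is the mean of $e^cS/(1+e^{S+c})$ for a walk with step law $e^y\mu(dy)/Z(1)$. These steps have nonpositive mean and are not identically zero, so the mean of $\min(S,0)$ tends to $-\infty$. Since $y/(1+e^{y+c})-\min(y,0)$ is bounded, this contradicts Eq. (7). Hence $0<s_0<1$.

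The function $\phi(v):=Z(s_0+iv)/Z(s_0)$ is the characteristic function of a variable $Y$ with zero mean, positive variance, and exponential moments. For $0<\operatorname{Re}s<1$, put

$$q(s):=\int dy\,e^{-sy}\sigma(y+c)=\frac{\pi e^{cs}}{\sin\pi s}.$$

Fourier inversion gives

$$U_N=-\frac1{2\pi}\int dv\,\phi(v)^Nq'(s_0+iv),\qquad q'(s_0+iv)=O(e^{-\pi|v|}).\tag{9}$$

We wish to expand this integral to all orders in $1/N$. Since $\mu$ need not be smooth, $\phi$ may return arbitrarily close to one. We first choose sample sizes at which these returns can be controlled.

### B. Separation of scales

Put $\eta(v):=|1-\phi(v)|^{1/2}$. This even, continuous function is subadditive. To see this, apply the Cauchy–Schwarz inequality and $\mathbb E|1-e^{ivY}|^2\le2\eta(v)^2$ to

$$1-\phi(v+v')=[1-\phi(v)]+[1-\phi(v')]-\mathbb E(1-e^{ivY})(1-e^{iv'Y}).$$

It has a positive zero exactly when $\mu$ is arithmetic.

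Fix a sufficiently small $\delta>0$. We claim that, for each large $V$, there are $p>2\delta$ and $N_0$, with $C^{-1}V^{1/4}\le\ln N_0\le2V^{1/2}$, such that

$$N_0\,\eta(kp)^2\le N_0^{-1/20}\qquad(k\in\mathbb Z,\ |kp|\le3V/2),\tag{10}$$

$$N_0\,\eta(v)^2\ge N_0^{1/20}\qquad(|v|\le V,\ \operatorname{dist}(v,p\mathbb Z)\ge\delta).\tag{11}$$

In the arithmetic case, take the least positive zero of $\eta$ as $p$, and $\ln N_0=V^{1/2}$. The claim then follows from periodicity.

In the other case, define for $0\le i\le I:=\lceil\log_2(2V/\delta)\rceil+1$

$$\tau_i:=\exp(-2^{-i/4}V^{1/2}),\qquad p_i:=\min\big(\{v\ge\delta:\eta(v)\le\tau_i\}\cup\{2V\}\big).$$

All $p_i$ lie in $[\delta,2V]$, so $p_{i+1}>p_i/2$ for some $i<I$. Set $p=p_i$ and $N_0=1/(\tau_i\tau_{i+1})$. The bounds on $\ln N_0$ hold, and

$$N_0\tau_i^2=N_0^{-\gamma},\qquad N_0\tau_{i+1}^2=N_0^{\gamma},\qquad\gamma=\frac{2^{1/4}-1}{2^{1/4}+1}>\frac1{20}.$$

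If $p<2V$, subadditivity gives $\eta(kp)\le2V\tau_i/\delta$ for $|kp|\le2V$. If $p=2V$, only $k=0$ is needed. Since $V=O(\ln^4N_0)$, Eq. (10) follows.

For $v$ as in Eq. (11), write $v=kp+r$ with $\delta\le|r|\le p/2<p_{i+1}$. Then

$$\eta(v)\ge\eta(r)-\eta(kp)\ge\tau_{i+1}-2V\tau_i/\delta\ge\tau_{i+1}/2,$$

which proves Eq. (11). Moreover, $p\to\infty$ as $V\to\infty$ in this case, because $\eta$ has no positive zero and $\tau_I\to0$.

### C. Contribution of saddle points

Fix an integer $m\ge0$. Since distinct powers are linearly independent, there is a smooth function $\chi$, compactly supported in $(1,2)$, with

$$\int dx\,\chi(x)\,x^{l-1/2}=\delta_{l,-m}\qquad\text{for integers }-m\le l<20(m+1).$$

For a sequence $X_N$, define $\overline X:=N_0^{m-1/2}\sum_N\chi(N/N_0)X_N$. Riemann sums of smooth, compactly supported functions converge faster than any power. Hence, for the same $l$,

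$$\overline{N^{l-1/2}}\to\delta_{l,-m}\qquad(V\to\infty).\tag{12}$$

We apply this average to Eq. (9). The left side tends to zero by Eq. (7). The region $|v|>V$ contributes $O(N_0^{m+1/2}e^{-\pi V})=o(1)$. Summing by parts $n$ times gives

$$\big|\overline{\phi(v)^N}\big|\le C_nN_0^{m+1/2}\,[N_0\eta(v)^2]^{-n},$$

so the region in Eq. (11) also contributes $o(1)$. Only the intervals $|v-kp|\le\delta$ with $|kp|\le3V/2$ remain.

By the Cauchy–Schwarz inequality, $|\phi(kp+v)-\phi(v)|\le C\eta(kp)$ for complex $|v|\le2\delta$. Recall that $\phi'(0)=0$ and $\phi''(0)<0$. Thus $\phi$ has a nondegenerate saddle point within $O(\eta(kp))$ of $kp$. Since $|1-\phi(kp)|=\eta(kp)^2$ and $\phi'(kp)=O(\eta(kp))$, its value there is $e^{-\zeta_k}$ with $\zeta_k=O(\eta(kp)^2)$. By Eq. (10), $N\zeta_k=O(N_0^{-1/20})$ for $N_0\le N\le2N_0$.

Near this saddle point, introduce the analytic coordinate $z$ by $Z(s)=\theta_2e^{-\zeta_k+z^2/2}$. The functions $\phi(kp+\cdot)$ converge uniformly to $\phi$ on the disk, so the saddle point expansion is uniform in $k$ and $V$:

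$$\int_{kp-\delta}^{kp+\delta}dv\,\phi(v)^Nq'(s_0+iv)=e^{-N\zeta_k}\sum_{n=0}^mb_{k,n}N^{-n-1/2}+O(e^{-\pi|kp|}N^{-m-3/2}).$$

Here $b_{k,n}=O(e^{-\pi|kp|})$ is $\sqrt{2\pi}\,(-1)^n(2n+1)!!$ times the coefficient of $z^{2n+1}$ in $q$.

Expand $e^{-N\zeta_k}$ to $20(m+1)$ terms. The remainder contributes $O(1/N_0)$ to the average. By Eq. (12), only the term $b_{k,m}N^{-m-1/2}$ survives among the others. Therefore

$$\sum_{|kp|\le3V/2}b_{k,m}\to0.\tag{13}$$

If $\mu$ is not arithmetic, $p\to\infty$ and Eq. (13) gives $b_{0,m}=0$. We then put $Q:=q$. If $\mu$ is arithmetic, $Z$ has period $ip$, and we put $Q(s):=\sum_kq(s+ikp)$. Since $m$ is arbitrary, in both cases $Q$ is an even function of the coordinate $z$ at $s_0$.

Using Poisson summation in the arithmetic case, we can write

$$Q(s)=\int\nu(dy)\,e^{-sy}\sigma(y+c)\qquad(0<s<1),\tag{14}$$

where $\nu$ is the Lebesgue measure or a multiple of the counting measure on $(2\pi/p)\mathbb Z$. Thus $Q>0$ and $Q''>0$ on $(0,1)$. Evenness shows that $s_0$ is the minimum point of $Q$. It also shows that, for real $s,s'$ near $s_0$,

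$$Q(s)=Q(s')\quad\Longrightarrow\quad Z(s)=Z(s').\tag{15}$$

### D. Analytic continuation

For $c=0$, the function $e^{-y/2}\sigma(y)$ is even, so $Q(s)=Q(1-s)$ and $s_0=1/2$. Equation (15) and analyticity give $Z(s)=Z(1-s)$. This proves (i).

Let $c>0$. The real poles of $Q$ are the integers, they are simple, and $Q(s+1)=-e^cQ(s)$. Thus $G:=1/Q$ is real analytic on $\mathbb R$ and satisfies $G(s+1)=-e^{-c}G(s)$. On $(s_0-1,s_0)$, it rises from $-e^cG(s_0)$ to $G(s_0)$ with $G'>0$. On $(s_0,\infty)$, its values lie in $[-e^{-c}G(s_0),G(s_0))$. Therefore the conditions

$$G(\iota(s))=G(s),\qquad s_0-1<\iota(s)<s_0$$

define a real analytic function $\iota$ on the whole half-line $s>s_0$. Its minimum $s_-$ is determined by $G(s_-)=-e^{-c}G(s_0)$. Also $\iota(1)=\iota(2)=0$.

We use Landau's theorem: a finite endpoint of the interval of convergence of the Laplace transform of a positive measure is a singular point [8]. Suppose that $Z$ is finite at some point below $s_-$. Then $Z\circ\iota$ is analytic on $(s_0,\infty)$, and it agrees with $Z$ near $s_0$ by Eq. (15). By Landau's theorem, $Z$ is finite and equals $Z\circ\iota$ on the whole half-line. This gives $Z(0)=Z(1)=Z(2)$, contrary to strict convexity. Hence

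$$Z(s)=\infty\qquad(s<s_-).$$

For $Q=q$, the equation for $s_-$ is Eq. (8) with $s_-=1-\alpha(c)$. It remains to show that $s_->-1/2$ in all cases. This is clear if $s_0\ge1/2$. Otherwise, let $Q_0$ denote Eq. (14) with $c=0$. From $\sigma(y)\le\sigma(y+c)\le e^c\sigma(y)$, we get

$$Q(1/2)\le e^cQ_0(1/2)\le e^cQ_0(s_0)\le e^cQ(s_0).$$

Thus $G(-1/2)=-e^cG(1/2)\le-G(s_0)<G(s_-)$, and (ii) follows.

Finally, $s\to1-s$ turns $Q$ into a constant multiple of the same function with $-c$. Since $Z(1-s)$ is again the Laplace transform of a positive measure, the same argument proves (iii).

In particular, take two models whose Rényi divergences of order 3/2 are finite in both directions, one of them being the ground truth. Then Eq. (2) holds if and only if the weights are equal and the pair is gauge symmetric.

## IV. Performance inequality without gauge symmetry

In this section, we will show that the possibility left open by (ii) occurs. Fix $c>0$, and put

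$$g(s):=e^{-cs}\sin\pi s,\qquad s_*:=\frac1\pi\arctan\frac\pi c<\frac12,\qquad\kappa:=\frac{e^{c-1}}{g(s_*)}.$$

The point $s_*$ maximizes $g$ on $(0,1)$. Let $W_0$ be the principal branch of the Lambert function, the inverse of $\omega\mapsto\omega e^\omega$.

*For every positive integer $T$, there are almost everywhere positive densities $P_1(y)$ and $P_2(y)=e^yP_1(y)$ on $\mathbb R$ such that*

$$\int dy\,P_1^{1-s}P_2^s=\exp\big[-T\,W_0(\kappa e^{-cs}\sin\pi s)\big],\qquad1-\alpha(c)\le s\le1.\tag{16}$$

*Give them weights with $a_2/a_1=e^c$. If $T$ is sufficiently large, then for every $N\ge1$ and for either model as the ground truth, $\beta=N$ is the unique minimum point of $R_N$ on $[0,\infty]$.*

The pair is not gauge symmetric, since Eq. (16) is least at $s_*\ne1/2$. Its Rényi divergence of order $\alpha(c)$ is finite. Hence $\alpha(c)$ in (ii) is sharp for every $c>0$, and 3/2 cannot be replaced by a smaller constant.

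### A. Construction of the models

The main task is to show that Eq. (16) is the transform of a positive function. Let $\Omega$ be the complex plane cut along $(-\infty,0]$ and $[1,\infty)$. Let $h:=\ln(\kappa g)$ be the branch on $\Omega$ that is real on $(0,1)$. In the upper half-plane,

$$\operatorname{Im}h'(s)=\pi\operatorname{Im}\cot\pi s<0,\qquad h(s+1)=h(s)-c-i\pi.$$

Thus each level set of $\operatorname{Im}h$ is a curve meeting every horizontal line once. The curve $\operatorname{Im}h=0$ starts from the saddle point $s_*$, and $\operatorname{Re}h$ increases strictly along it from $h(s_*)=c-1$. The curves $\operatorname{Im}h=\mp\pi$ are its translates by $\pm1$. On them, $\operatorname{Re}h>c-1\mp c\ge-1$. By conjugation, we conclude that $h(\Omega)$ avoids the two half-lines $(-\infty,-1]\pm i\pi$.

The map $\omega\mapsto\omega+\operatorname{Log}\omega$ is a conformal bijection from $\mathbb C\setminus(-\infty,0]$ onto the complement of these half-lines. Its inverse is the Wright omega function [9]. Consequently,

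$$\omega(s)+\operatorname{Log}\omega(s)=h(s)$$

defines a holomorphic function $\omega:\Omega\to\mathbb C\setminus(-\infty,0]$. It satisfies $\omega e^\omega=\kappa g$ and $\omega'(s_*)=0$, and it equals $W_0(\kappa g)$ on $(0,1)$.

Since $\operatorname{Im}\omega$ and $\operatorname{Arg}\omega$ have the same sign, $\operatorname{Im}\omega$ lies between $0$ and $\operatorname{Im}h$. This harmonic function is therefore bounded on bounded sets and has boundary values almost everywhere. From $\operatorname{Im}h(r+i0)=-\pi\lfloor r\rfloor$, we see that $\operatorname{Im}\omega(r+i0)$ is nonpositive for $r>1$ and nonnegative for $r<0$. Its modulus is at most $\pi(1+|r|)$.

We also have $|\omega|\le2|h|+C$. Hence $\omega$ grows at most logarithmically near the integers, and it is $O(n)$ on the circles $|s|=n+1/2$. Apply Cauchy's formula to $[\omega(s_*)-\omega(s)]/(s-s_*)^2$ inside these circles, collapse the contour onto the cuts, and let $n\to\infty$. With $b:=r-s_*$ and $0<\operatorname{Re}(s_*+z)<1$, we obtain

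$$\begin{aligned}\omega(s_*)-\omega(s_*+z)&=-\frac1\pi\int_{\mathbb R\setminus[0,1]}dr\,\operatorname{Im}\omega(r+i0)\,\frac{z^2}{b^2(b-z)}\\&=\frac1\pi\int_{\mathbb R\setminus[0,1]}dr\,|\operatorname{Im}\omega(r+i0)|\int_{by>0}dy\,(e^{zy}-1-zy)\,e^{-by}.\end{aligned}\tag{17}$$

This is a Lévy–Khintchine formula, of the type studied by Rogers and Kwaśnicki [10, 11]. Its jump measure is positive and has a finite second moment. Therefore $e^{T[\omega(s_*)-\omega(s_*+z)]}$ is the moment generating function of a centered probability law.

On the line $s=s_*+iv$, we have $\omega=O(1+|v|)$, so

$$|e^{-\omega}|=\frac{|\omega|}{\kappa|g|}=O\big((1+|v|)e^{-\pi|v|}\big).\tag{18}$$

The law thus has a real analytic density $f_T$, which is positive almost everywhere. Define

$$P_1(y):=e^{-T\omega(s_*)-s_*y}f_T(y),\qquad P_2(y):=e^yP_1(y).$$

Then Eq. (16) holds for $0<s<1$. Letting $s\to0$ and $s\to1$ shows that both functions are normalized.

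By Eq. (8), $\kappa g(s)>-1/e$ for $1-\alpha(c)<s\le0$, with equality at $s=1-\alpha(c)$. Since $W_0$ is analytic on $(-1/e,\infty)$, Landau's theorem extends Eq. (16) to this interval. Monotone convergence gives the finite value $e^T$ at its left endpoint.

### B. Exact internal energy

Let $P_{\rm GT}=P_1$. Both $Z=e^{-T\omega}$ and $q=\pi\kappa e^{-\omega}/\omega$ are functions of $\omega$. Integrating Eq. (9) by parts, we have

$$u_N=\frac1{2\pi i}\int_{\operatorname{Re}s=s_*}q\,d(Z^N)=-\frac{\kappa NT}{2i}\int\frac{e^{-(NT+1)\omega}}{\omega}\,d\omega.$$

The last path avoids $(-\infty,0]$, and $\operatorname{Re}\omega\to+\infty$ at both ends by Eq. (18). The integrand has the primitive $-E_1((NT+1)\omega)$, where $E_1$ is the exponential integral. This primitive is single-valued off $(-\infty,0]$ and vanishes at both ends. Hence $u_N=0$ for every $N$.

For $P_{\rm GT}=P_2$, the corresponding quantity is

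$$-\langle Se^S\sigma(-S-c)\rangle_{P_1}=-e^{-c}u_N=0.$$

By Eq. (6), $R_N'(N)=0$ for every $N$ and both ground truths.

### C. Global minimum

It remains to show that this stationary point is the global minimum. Let $P_{\rm GT}=P_1$, and put

$$d_T(y):=\lambda(y)-\langle\lambda(y+L)\rangle=D\big[P_1,(1-\sigma(y))P_1+\sigma(y)P_2\big].$$

This function is nondecreasing, because the divergence is convex in $\sigma$ and least at $\sigma=0$. We have $R_N(Nt)=\langle d_T(tS+c)\rangle$. Up to a positive factor independent of $t$, this equals

$$F_{N,T}(t):=\int dy\,\rho_{NT}(y)\,e^{-s_*y}\,d_T(ty+c),\qquad\rho_n:=\sqrt{2\pi n|\omega''(s_*)|}\,f_n.$$

The density $f_n$ is the $n$-fold convolution of $f_1$, which has zero mean, finite variance, and an integrable characteristic function. By the local central limit theorem [12], the functions $\rho_n$ are uniformly bounded and tend pointwise to one.

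For $k=0,1,2$, we have $0\le\lambda^{(k)}(y)\le Ce^{s_*y}$, and hence

$$0\le\lambda^{(k)}(y)-d_T^{(k)}(y)\le Ce^{s_*y-T\omega(s_*)}.$$

Since $\omega(s_*)>0$, it follows that $d_T^{(k)}\to\lambda^{(k)}$ locally uniformly as $T\to\infty$. We also have $0\le d_T\le\lambda$ and, using $\langle e^L\rangle=1$, the bounds $|d_T'|,|d_T''|\le\min(1,e^y)$. These justify dominated convergence for $F_{N,T}$ and its first two derivatives near $t=1$, uniformly in $N$. The limiting integral is

$$F(t):=\int dy\,e^{-s_*y}\lambda(ty+c)=\frac{q(s_*/t)}{s_*}\qquad(s_*<t<\infty),$$

with $F=\infty$ elsewhere on $[0,\infty]$. Since $q=\pi/g$ is least at $s_*$, the unique minimum point of $F$ is $t=1$, and $F''(1)>0$.

Suppose that the statement fails for arbitrarily large $T$. Along a sequence $T\to\infty$, there are then $N=N(T)$ and $t_T\ne1$ with $F_{N,T}(t_T)\le F_{N,T}(1)$. We may assume that $t_T\to t\in[0,\infty]$. Fatou's lemma, together with the monotonicity of $d_T$ when $t=\infty$, gives $F(t)\le F(1)$. Thus $t=1$.

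Since $F_{N,T}'(1)=0$, Taylor's theorem gives a point between $1$ and $t_T$ at which $F_{N,T}''\le0$. In the limit, $F''(1)\le0$, a contradiction. For $P_{\rm GT}=P_2$, the same argument applies with $(y,c,s_*)$ replaced by $(-y,-c,1-s_*)$. This completes the proof.

## V. Simple examples

### A. Two normal distributions

Consider the first example of Ref. [1], the equally weighted normal distributions with means $\pm a$ and unit variance. Let the ground truth be normal with mean $m>0$ and variance $v$. Then $L=-2ax$ and

$$Z(s)=\exp(-2ams+2a^2vs^2).$$

By Section II and statement (i), Eq. (2) holds if and only if $m=av$. This is the Nishimori line of the Gaussian spin glass. Off this line, or with unequal weights, $\beta=N$ fails to be even a local minimum for infinitely many $N$.

The failure does not require a ground truth outside $\mathcal M$. Take two equally weighted, centered normal distributions with different variances, and let either one generate the data. The support of $\mu$ is a half-line, whereas Eq. (5) requires a symmetric support. Thus Eq. (2) fails again.

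### B. Two spins joined by many bonds

Join two Ising spins by $N$ independent, identically distributed couplings $J_n$, at inverse temperature $\beta_0$. Assume that $0<\langle J\rangle<\infty$ and $\langle e^{-2\beta_0J}\rangle<\infty$. With $S=-2\beta_0\sum_nJ_n$, the internal energy is

$$-N\langle J\rangle-\beta_0^{-1}\langle S\sigma(S)\rangle.$$

Section III used only the law of the steps, so it applies here. Nishimori's exact value $-N\langle J\rangle$ is attained for all large $N$ if and only if the bond distribution satisfies his condition $P(-dJ)=e^{-2\beta_0J}P(dJ)$.

## VI. Relation to moment problems

Kwaśnicki proved that a random walk that can move to the right is determined by the restrictions of all its convolution powers to the positive half-line [13]. Statement (i) is a recovery result from much less information. One number for each $N$, the mean of $S\sigma(S)$, decides whether the tilted step law $e^{y/2}\mu(dy)$ is symmetric.

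The equations $\int Z^Ndq=0$ also resemble the polynomial moment problem solved by Pakovich and Muzychuk [14]. The basic solutions there arise when both functions factor through a common function, and Section IV B borrows this composition idea. The additional constraint here is that $Z$ must be the transform of a positive measure. Positivity produces the critical order in Eq. (8), which corresponds to the branch point of the Lambert function in Eq. (16).

## VII. Conclusion

We have examined when the Nishimori temperature is optimal for a fixed ground truth at every sample size. For two equally weighted models, one of which is true, this guarantee is equivalent to gauge symmetry. For unequal weights, it requires an infinite Rényi divergence of order 3/2. Every unequal choice of weights admits an asymmetric pair with the exact guarantee, and these pairs attain the critical order $\alpha(c)$ for non-arithmetic likelihood ratios.

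For three or more models, our conditions are necessary only, and they concern the best model and its unique nearest rival. We have not treated ties in Eq. (4) or continuous sets of models. It remains open whether a finite, equally weighted set of positive densities can satisfy the guarantee for each of its members without a transitive symmetry of its likelihood ratios.
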